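\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem*{ktheorem}{Known characterization}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{\textsc{#1:}}\;}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{The non-convexified Shannon-order \\ characterized by maximin decision making}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expected utility maximization over coding and decoding is known to characterize the convexified Shannon-order of channels. We remove the convexification: the Shannon-order itself is the common preference of decision makers who maximize their worst-case utility over a finite set of messages. We determine the sharp rate at which this preference is approached as the number of messages grows. A bounded number of messages suffices if and only if the output is binary. For decision makers who cannot code, we classify all utility matrices that respect the Shannon-order. This settles, for all alphabets and all numbers of actions, when a set of such decision makers characterizes either of the two orders.
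\end{abstract}

\section{Introduction}
\label{sec:intro}

One channel may be called better than another because it can reproduce it, or because every decision maker prefers it. We study when these two points of view agree. Let $\St_{m,n}$ be the set of column stochastic $m\times n$ matrices. A channel with $n$ input and $m$ output letters is a matrix $C\in\St_{m,n}$, where $m,n\ge 2$ throughout. Let $\Pi$ be the diagonal matrix of the input probabilities, assumed to be positive. A decision maker with $k$ actions and utility matrix $U\in\R^{n\times k}$ attaches to $C$ the value
\[
V_U(C)=\max_{A\in\St_{k,m}}\tr(U A C \Pi).
\]
By the theorem of \citet{blackwell:1953}, we have $V_U(C)\ge V_U(\bar C)$ for all $U$ exactly when $\bar C=MC$ for a stochastic matrix $M$. If the input may be processed as well, two further orders arise.

\begin{definition}[Shannon-orders, \citet{shannon:1958}]
Let $C$ and $\bar C$ be channels. We write $C\trianglerighteq_S\bar C$, and call $\bar C$ a Shannon-garbling of $C$, if
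\[
\bar C=MCN
\]
for stochastic matrices $M,N$ of suitable sizes. We write $C\trianglerighteq_{cS}\bar C$ if $\bar C$ is a convex combination of Shannon-garblings of $C$. These relations are the Shannon-order and the convexified Shannon-order, respectively.
\end{definition}

The names are those of \citet{ls:2019}. Convexification amounts to giving sender and receiver a common source of randomness. Both relations are transitive. By \emph{padding} a channel we mean appending zero rows and repeating columns. A channel and its padded version are Shannon-garblings of each other, so padding affects neither relation.

The convexified order has a counterpart of Blackwell's theorem.

\begin{ktheorem}[\citet{nasser:2017b}; {\citet[Theorem 2]{ls:2019}}]
For $C,\bar C\in\St_{m,n}$, the relation $C\trianglerighteq_{cS}\bar C$ holds if and only if
\begin{equation}
\label{eq:bayes}
\max_{A,B}\tr(UACB\Pi)\ge\max_{A,B}\tr(UA\bar CB\Pi)\quad\mbox{for all } U\in\R^{n\times m},
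\end{equation}
where $A\in\St_{m,m}$ and $B\in\St_{n,n}$.
\end{ktheorem}

Both papers maximize over mixtures of pairs $(A,B)$, which gives the same values because the objective is linear in $ACB$. Less is known for the Shannon-order itself. \citet[Theorem 1]{ls:2019} show that no family of the values $V_U$ with $k=m$ characterizes it if $n=2^{m-2}+1$, and they leave its characterization by decision making open. Under the name of ultraweak majorization the same order is studied by \citet{hkl:2020}, who derive necessary conditions from six monotones. \citet{nasser:2017a} characterizes the order in which only the input is processed. For general non-convex resource theories, \citet{kuroiwa:2024} obtain operational advantages by using several copies of a resource, or by splitting the free set into convex pieces.

We strengthen both theorems of \citet{ls:2019}. Section~\ref{sec:blackwell} deals with decision makers who cannot code. Theorem~\ref{th:class} lists all $U$ for which $V_U$ respects the Shannon-order. Theorem~\ref{th:reduced} then shows that, for all $m,n,k$, no family of the values $V_U$ characterizes the Shannon-order. For the convexified order such a family exists exactly when $m=2$ and $k>n(n-1)$. Section~\ref{sec:maximin} contains our main result, Theorem~\ref{th:main}. It characterizes the Shannon-order, without convexification and with a single use of the channel, by maximin decision making. It also identifies the best simulation error with the supremum of the losses of maximin decision makers. Theorems~\ref{th:rate} and~\ref{th:finite} give the sharp dependence on the number of messages.

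\section{Blackwell-usefulness and Shannon-consistency}
\label{sec:blackwell}

We start with a pair of channels on which the two orders differ. Up to relabeling, it is the pair of \citet[Example 3]{ls:2019}.

\begin{example}[Effect of convexification]
\label{ex:z}
Let
\[
Z=\begin{pmatrix}1&1/2\\0&1/2\end{pmatrix},\qquad
\bar Z=\begin{pmatrix}3/4&1/4\\1/4&3/4\end{pmatrix},\qquad
J=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
Since $\bar Z=\frac12(Z+JZJ)$, we have $Z\trianglerighteq_{cS}\bar Z$. Suppose that $\bar Z=MZN$, and let $(a,a')$ be the first row of $M$. Then $1/4$ and $3/4$ lie between $a$ and $(a+a')/2$. This forces $|a-a'|=1$, so both numbers lie in $[0,1/2]$ or both lie in $[1/2,1]$, which is false. Hence $Z\trianglerighteq_S\bar Z$ fails.

By padding, condition \eqref{eq:bayes} does not characterize the Shannon-order for any $m,n\ge2$. This answers the closing question of \citet[Remark 6]{ls:2019} in the negative. \qed
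\end{example}

\begin{definition}[Reduced Blackwell-usefulness, \citet{ls:2019}]
For $\mathcal U\subseteq\R^{n\times k}$ we write $C\succcurlyeq_B^{\mathcal U}\bar C$ if $V_U(C)\ge V_U(\bar C)$ for all $U\in\mathcal U$.
\end{definition}

The original definition has $k=m$, whereas we admit every $k\ge1$. If $\succcurlyeq_B^{\mathcal U}$ coincides with one of the two Shannon-orders, then each member of $\mathcal U$ has the following property.

\begin{definition}[Shannon-consistency]
A matrix $U\in\R^{n\times k}$ is Shannon-consistent if $C\trianglerighteq_S\bar C$ implies $V_U(C)\ge V_U(\bar C)$ for all $C,\bar C\in\St_{m,n}$.
\end{definition}

It will turn out that this property does not depend on $m$. We write $e_j$ for the coordinate vectors, $\one$ for the vector of ones, and $t_+=\max\{t,0\}$. The largest and smallest entries of a vector $x$ are $\max x$ and $\min x$. Let $w_1,\dots,w_k$ be the columns of $\Pi U$ and $c_1,\dots,c_m$ the rows of $C$. The columns of $A$ can be optimized separately, so that
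\begin{equation}
\label{eq:f}
V_U(C)=\sum_{i=1}^m f_U(c_i),\qquad\mbox{where}\quad f_U(x)=\max_{1\le a\le k}\ip{w_a}{x}.
\end{equation}

\begin{lemma}[Sufficiency]
\label{lem:suff}
Let $b\in\R^n$ and $h(s,t)=\max_\nu(\alpha_\nu s-\beta_\nu t)$ with finitely many $\alpha_\nu,\beta_\nu\ge0$. Then there is a utility matrix $U$ with
\begin{equation}
\label{eq:h}
f_U(x)=\ip{b}{x}+h(\max x,\min x)\quad\mbox{for all }x\in\R^n_+.
\end{equation}
For every such $U$ and all $C,\bar C\in\St_{m,n}$, the relation $C\trianglerighteq_{cS}\bar C$ implies $V_U(C)\ge V_U(\bar C)$.
\end{lemma}

\begin{proof}
For existence, take all vectors $b+\alpha_\nu e_i-\beta_\nu e_j$ as the columns of $\Pi U$. Now assume \eqref{eq:h}. The rows of a channel sum to $\one$, so the linear term contributes the constant $\ip{b}{\one}$ to $V_U$. The entries of the $i$-th row of $CN$ lie between $\min c_i$ and $\max c_i$. As $h$ is nondecreasing in $s$ and nonincreasing in $t$, we get $V_U(CN)\le V_U(C)$. Moreover, $V_U(MCN)\le V_U(CN)$, because $AM$ is stochastic whenever $A$ is. Finally, $V_U$ is convex.
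\end{proof}

For the converse, only channels with two output letters are needed.

\begin{lemma}[Necessity]
\label{lem:nec}
If $U$ is Shannon-consistent, then \eqref{eq:h} holds for some $b\in\R^n$ and some function $h$ on $\{(s,t)\mid s\ge t\ge0\}$.
\end{lemma}

\begin{proof}
Write $f=f_U$. For $x\in[0,1]^n$ let $C_x\in\St_{m,n}$ have the rows $x,\one-x,0,\dots,0$. Suppose that $x$ and $x'$ have the same maximum and the same minimum. Then each column of $C_{x'}$ is a convex combination of columns of $C_x$, and vice versa. Hence $V_U(C_x)=V_U(C_{x'})$. Since $f$ is positively homogeneous, we obtain for every $T>0$:
\begin{equation}
\label{eq:key}
f(x)+f(T\one-x)\ \mbox{ depends only on }(\max x,\min x)\mbox{ for }x\in[0,T]^n.
\end{equation}

\step{case 1} $n=2$.

Put $q(x)=f(x_1,x_2)-f(x_2,x_1)$. By \eqref{eq:key}, we have $q(x)=-q(T\one-x)$ on $[0,T]^2$. For $x\in\R^2_+$, $t\ge0$ and large $T$, this gives
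\[
q(x+t\one)=-q((T-t)\one-x)=q(x).
\]
Thus $q(x)=\kappa(x_1-x_2)$ for $x_1\ge x_2\ge0$, where $\kappa=q(1,0)$. By antisymmetry the formula holds on all of $\R^2_+$. Therefore $f(x)-\kappa x_1$ is symmetric, which is the assertion.

\step{case 2} $n\ge3$.

For $i\ne j$ consider the open convex cone
\begin{equation}
\label{eq:cone}
K_{ij}=\{x\in\R^n\mid x_i>x_j>0,\ \ x_i>x_l>x_j\mbox{ for all }l\ne i,j\}.
\end{equation}
Its closure $\bar K_{ij}$ consists of all $x\in\R^n_+$ with $x_i=\max x$ and $x_j=\min x$.

Fix $x\in K_{ij}$, $l\neq i,j$ and $T>x_i$. By \eqref{eq:key}, the convex functions $\tau\mapsto f(x+\tau e_l)$ and $\tau\mapsto f(T\one-x-\tau e_l)$ have a constant sum near $\tau=0$. Both are therefore affine near $0$. In particular, the partial derivatives in direction $e_l$ exist and satisfy
\begin{equation}
\label{eq:reflect}
\partial_lf(x)=\partial_lf(T\one-x),\qquad\mbox{where } T\one-x\in K_{ji}.
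\end{equation}
Call $w_a$ active at $x$ if $\ip{w_a}{x}=f(x)$. In this case $f-\ip{w_a}{\cdot}$ has a minimum at $x$, so the $l$-th entry of $w_a$ equals $\partial_lf(x)$. A vector that is active at a point sufficiently close to $x$ is also active at $x$. Hence $\partial_lf$ is locally constant on $K_{ij}$, and thus equal to a constant $b_l^{ij}$ there. Consequently,
\begin{equation}
\label{eq:slice}
f(x)-\sum_{l\ne i,j}b_l^{ij}x_l\ \mbox{ depends only on }(x_i,x_j)\mbox{ for }x\in\bar K_{ij}.
\end{equation}
To pass from $K_{ij}$ to its closure, replace $x$ by $x+\varepsilon z$ with a fixed $z\in K_{ij}$ and let $\varepsilon\downarrow0$.

Next we show that $b_l^{ij}$ depends only on $l$. By \eqref{eq:reflect}, we have $b_l^{ij}=b_l^{ji}$. If $i,i',j,l$ are distinct, then the segment $\{e_i+e_{i'}+\tau e_l\mid 0\le\tau\le1\}$ lies in $\bar K_{ij}\cap\bar K_{i'j}$, and \eqref{eq:slice} gives $b_l^{ij}=b_l^{i'j}$. These two rules connect all pairs $(i,j)$ that avoid $l$. Let $b_l$ be the common value, and let $b=(b_1,\dots,b_n)$.

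By \eqref{eq:slice}, there are functions $h_{ij}$ with $f(x)-\ip{b}{x}=h_{ij}(x_i,x_j)$ on $\bar K_{ij}$. Let $s\ge t\ge0$. Evaluation at $t\one+(s-t)e_i$ shows that $h_{ij}(s,t)$ does not depend on $j$. For $i\ne i'$, choose $j\ne i,i'$ and evaluate at $t\one+(s-t)(e_i+e_{i'})$. This gives $h_{ij}(s,t)=h_{i'j}(s,t)$. So all $h_{ij}$ coincide, and the cones $\bar K_{ij}$ cover $\R^n_+$.
\end{proof}

\begin{theorem}[Classification]
\label{th:class}
Let $m,n\ge2$ and $k\ge1$. A matrix $U\in\R^{n\times k}$ is Shannon-consistent if and only if
\begin{equation}
\label{eq:class}
f_U(x)=\ip{b}{x}+\alpha\max x-\beta\min x+\sum_{\nu=1}^p\gamma_\nu\,(\max x-\lambda_\nu\min x)_+\quad\mbox{on }\R^n_+
\end{equation}
for some $b\in\R^n$, $\alpha,\beta\ge0$, $p\ge0$, $\gamma_\nu>0$ and $1<\lambda_1<\dots<\lambda_p$. For $n=2$ one may take $\beta=0$.
\end{theorem}

\begin{proof}
The functions $h$ admitted in Lemma~\ref{lem:suff} are closed under addition. Hence \eqref{eq:class} is sufficient.

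Conversely, take $b$ and $h$ from Lemma~\ref{lem:nec} and put $g=f_U-\ip{b}{\cdot}$. The function $s\mapsto h(s,1)=g(s,1,\dots,1)$ on $[1,\infty)$ is a maximum of finitely many affine functions. It therefore equals $\alpha s-\beta+\sum_\nu\gamma_\nu(s-\lambda_\nu)_+$ with real $\alpha,\beta$ and with $\gamma_\nu,\lambda_\nu$ as stated. Since $h(s,t)=g(s,t,\dots,t)$ is positively homogeneous and continuous, \eqref{eq:class} follows except for the signs of $\alpha$ and $\beta$.

Near $\one$ we have $g(x)=\alpha\max x-\beta\min x$. Let $n\ge3$ and let $\varepsilon>0$ be small. The convex function
\[
\tau\mapsto g(1+\tau,1+\varepsilon,1-\varepsilon,1,\dots,1),\qquad|\tau|\le2\varepsilon,
\]
has the successive slopes $-\beta,0,\alpha$. Thus $\alpha,\beta\ge0$. For $n=2$, convexity of $\tau\mapsto g(1+\tau,1)$ gives $\alpha+\beta\ge0$. We then use the identity $\alpha\max x-\beta\min x=(\alpha+\beta)\max x-\beta(x_1+x_2)$ and absorb its last term into $b$.
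\end{proof}

\begin{remark}[Guessing, excluding, betting]
The nonlinear terms in \eqref{eq:class} describe three tasks. The term $\max x$ rewards guessing the input. The term $-\min x$ corresponds to naming a letter that was not sent. The term $(\max x-\lambda\min x)_+$ is an optional bet on two letters, which wins $1$ if the first was sent and loses $\lambda$ if the second was sent. The first two tasks lead to familiar quantities: $\log\sum_i\max c_i$ is the maximal leakage \citep{issa:2020}, and $\sum_i\min c_i$ is the Doeblin coefficient \citep[see][]{makur:2024}. Their monotonicity is known \citep[see also][]{hkl:2020}. The content of Theorem~\ref{th:class} is that the three tasks generate all Shannon-consistent values. \qed
\end{remark}

For uniform $\Pi$, \citet[Proposition 1]{ls:2019} prove that positive multiples of permutation matrices are Shannon-consistent, and they refute two possible extensions. We can now give the complete list. A column is called dominant if it is entrywise at least as large as every other column.

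\begin{corollary}[Few actions]
\label{cor:few}
Let $U\in\R^{n\times k}$.
\begin{itemize}
\item[(1)] If $k\le n(n-1)$ and $U$ is Shannon-consistent, then $p=0$ in \eqref{eq:class}.
\item[(2)] If $k<n$, then $U$ is Shannon-consistent if and only if it has a dominant column.
\item[(3)] If $k=n$, then $U$ is Shannon-consistent if and only if it has a dominant column or $\Pi U=b\one^T+\kappa P$ with $b\in\R^n$, $\kappa\neq0$ and a permutation matrix $P$.
\end{itemize}
\end{corollary}

\begin{proof}
The matrices listed in (2) and (3) satisfy \eqref{eq:class}. Conversely, assume \eqref{eq:class}, with $\beta=0$ if $n=2$. If $f_U$ is linear on an open set, then its gradient there is a column of $\Pi U$. On the cones \eqref{eq:cone} we thus find the columns $b+\alpha e_i-\beta e_j$, $i\ne j$. If $p\ge1$, we also find the columns
\[
b+(\alpha+\gamma_1)e_i-(\beta+\gamma_1\lambda_1)e_j,\qquad i\ne j.
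\]
These $n(n-1)$ vectors differ from each other and from the former ones. This proves (1).

Let $k\le n$, so that $p=0$. If $\alpha$ and $\beta$ were both positive, then $n\ge3$ and there would be $n(n-1)>n$ columns. If exactly one of them is positive, then there are $n$ columns $b+\kappa e_i$ with $\kappa\in\{\alpha,-\beta\}\setminus\{0\}$, so $k=n$ and $\Pi U=b\one^T+\kappa P$. If both vanish, then $b$ is a column of $\Pi U$, and $f_U(e_j)=b_j$ shows that it is dominant. The corresponding column of $U$ is then dominant too.
\end{proof}

Next we determine the order on which all Shannon-consistent decision makers agree. Let $C^{\max},C^{\min}\in\R^m$ be the vectors of the row maxima and row minima of $C$. Condition (3) below is a variant of the relative submajorization of \citet{renes:2016}.

\begin{corollary}[Common preference]
\label{cor:order}
For $C,\bar C\in\St_{m,n}$ the following are equivalent:
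\begin{itemize}
\item[(1)] $V_U(C)\ge V_U(\bar C)$ for all Shannon-consistent $U$, with any number of actions;
\item[(2)] $\sum_i h(C^{\max}_i,C^{\min}_i)\ge\sum_i h(\bar C^{\max}_i,\bar C^{\min}_i)$ whenever $h(s,t)$ is one of the functions $s$, $-t$ and $(s-\lambda t)_+$ with $\lambda>1$;
\item[(3)] there is $M\in\St_{m,m}$ with $MC^{\max}\ge\bar C^{\max}$ and $MC^{\min}\le\bar C^{\min}$ entrywise.
\end{itemize}
\end{corollary}

\begin{proof}
By Theorem~\ref{th:class} and Lemma~\ref{lem:suff}, (1) and (2) are equivalent. Each $h$ in (2) is sublinear, nondecreasing in $s$ and nonincreasing in $t$. Under (3) we therefore have
\[
h(\bar C^{\max}_i,\bar C^{\min}_i)\le\sum_jM_{ij}\,h(C^{\max}_j,C^{\min}_j),
\]
and summation over $i$ gives (2).

If (3) fails, then the compact convex set of all pairs $(MC^{\max},-MC^{\min})$ is disjoint from $(\bar C^{\max},-\bar C^{\min})+\R^{2m}_+$. Strict separation yields $\alpha,\beta\in\R^m_+$ with
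\[
\max_M\left(\ip{\alpha}{MC^{\max}}-\ip{\beta}{MC^{\min}}\right)<\ip{\alpha}{\bar C^{\max}}-\ip{\beta}{\bar C^{\min}}.
\]
Put $h(s,t)=\max_\nu(\alpha_\nu s-\beta_\nu t)$. The left side equals $\sum_jh(C^{\max}_j,C^{\min}_j)$, and the right side is at most $\sum_ih(\bar C^{\max}_i,\bar C^{\min}_i)$. By Lemma~\ref{lem:suff}, (1) fails.
\end{proof}

Condition (2) is not affected by padding. We can now decide in all dimensions whether reduced Blackwell-usefulness yields one of the Shannon-orders.

\begin{theorem}[All $m,n\ge2$, $k\ge1$]
\label{th:reduced}
On $\St_{m,n}$ the following holds.
\begin{itemize}
\item[(1)] There is no $\mathcal U\subseteq\R^{n\times k}$ for which $\succcurlyeq_B^{\mathcal U}$ coincides with $\trianglerighteq_S$.
\item[(2)] There is $\mathcal U\subseteq\R^{n\times k}$ for which $\succcurlyeq_B^{\mathcal U}$ coincides with $\trianglerighteq_{cS}$ if and only if $m=2$ and $k>n(n-1)$.
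\end{itemize}
\end{theorem}

\begin{proof}
In both parts, a suitable $\mathcal U$ must consist of Shannon-consistent matrices. Part (1) needs only the convexity of $V_U$: for the padded channels of Example~\ref{ex:z} it gives $Z\succcurlyeq_B^{\mathcal U}\bar Z$, although $Z\trianglerighteq_S\bar Z$ fails. We turn to (2).

\step{case 1} $m\ge3$.

Consider
\[
C=\begin{pmatrix}1/4&0\\1/2&1/4\\1/4&3/4\end{pmatrix},\qquad
\bar C=\begin{pmatrix}5/8&1/8\\3/8&7/8\\0&0\end{pmatrix},\qquad
M=\begin{pmatrix}1&0&1/2\\0&1&1/2\\0&0&0\end{pmatrix}.
\]
We have $MC^{\max}=\bar C^{\max}$ and $MC^{\min}=\bar C^{\min}$. After padding, Corollary~\ref{cor:order} gives $C\succcurlyeq_B^{\mathcal U}\bar C$.

Let $(y_1,y_2)$ be the first row of a $3\times2$ Shannon-garbling of $C$. Its entries lie between those of $(z_1,z_2)=a^TC$ for some $a\in[0,1]^3$. The difference $z_1-z_2=(a_1+a_2-2a_3)/4$ has modulus at most $1/2$. Equality requires $a=(1,1,0)$ or $a=(0,0,1)$, and then $\{z_1,z_2\}=\{1/4,3/4\}$. Thus $y_1-y_2\le1/2$, with equality only for $(y_1,y_2)=(3/4,1/4)$. The row $(5/8,1/8)$ is therefore not a convex combination of such rows, and $C\trianglerighteq_{cS}\bar C$ fails.

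\step{case 2} $m=2$ and $k\le n(n-1)$.

By Corollary~\ref{cor:few}, each $V_U$ with $U\in\mathcal U$ depends only on the sum of the row maxima and the sum of the row minima. For both padded channels $Z$ and $\bar Z$ these sums are $3/2$ and $1/2$. Hence $\bar Z\succcurlyeq_B^{\mathcal U}Z$. However, $h(s,t)=(s-3t)_+$ gives the value $0$ to $\bar Z$ and $1/2$ to $Z$. By Lemma~\ref{lem:suff}, $\bar Z\trianglerighteq_{cS}Z$ fails.

\step{case 3} $m=2$ and $k>n(n-1)$.

For $\lambda\ge1$ let $\Pi U_\lambda$ have the columns $0$ and $e_i-\lambda e_j$, $i\ne j$, repeated if necessary. Then $f_{U_\lambda}(x)=(\max x-\lambda\min x)_+$. Put $\mathcal U=\{U_\lambda\mid\lambda\ge1\}$. By Lemma~\ref{lem:suff}, $C\trianglerighteq_{cS}\bar C$ implies $C\succcurlyeq_B^{\mathcal U}\bar C$.

For the converse we use the mixtures by which \citet{shannon:1958} compares binary channels. Keep only two columns of $C$, one with the largest and one with the smallest first entry. This changes neither the order relations nor the row maxima and minima. The first row is now $(t+\tau,t)$ with $\tau\ge0$. Passing to $JCJ$ replaces $t$ by $t'=1-\tau-t$, so we may assume $t\le t'$. The value of the original channel for $U_\lambda$ is
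\[
(\tau-(\lambda-1)t)_++(\tau-(\lambda-1)t')_+.
\]
Describe $\bar C$ in the same way by $\bar t$ and $\bar\tau$, and let $C\succcurlyeq_B^{\mathcal U}\bar C$. If $\bar\tau=0$, then $\bar C$ has equal columns and is a Shannon-garbling of every channel. Otherwise, $\lambda=1$ gives $\theta:=\bar\tau/\tau\in(0,1]$. We also have $\bar t\ge\theta t$. This is trivial for $t=0$, and for $t>0$ it follows from the choice $\lambda=1+\tau/t$. Hence
\[
\theta t\le\bar t\le1-\bar\tau-\bar t\le1-\bar\tau-\theta t.
\]
Mix $C$ and $JCJ$ with total weight $\theta$, and a channel with equal columns with weight $1-\theta$. This produces every first row $(y+\bar\tau,y)$ with $\theta t\le y\le\theta t'+1-\theta=1-\bar\tau-\theta t$. In particular it produces $\bar C$.
\end{proof}

\begin{remark}[Size of the failure]
Let $n=L^2$ with $L\ge2$, and let $\bar C$ be the padded noiseless channel on $L$ letters. Let $C$ have $2n$ outputs. With probability $1/L$ it reports the input. Otherwise it reports a uniformly chosen wrong letter and marks it as wrong. All row minima of both channels vanish, and $\sum_iC_i^{\max}\ge L=\sum_i\bar C_i^{\max}$. By Corollary~\ref{cor:order}, every Shannon-consistent decision maker weakly prefers $C$. Yet $\bar C$ has capacity $\log L$, while the capacity of $C$ is at most $\frac{2\log L}{L}+\log\frac{n}{n-1}$, which tends to zero. \qed
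\end{remark}

\section{Maximin Shannon-usefulness}
\label{sec:maximin}

By Example~\ref{ex:z}, no family of convex value functions can characterize the Shannon-order. We therefore give up the fixed input distribution and use the maximin criterion of \citet{wald:1950}.

\begin{definition}[Maximin Shannon-usefulness]
A decision maker with $r$ messages, $k$ actions and utility matrix $U\in\R^{r\times k}$ attaches to $C\in\St_{m,n}$ the value
\[
W_U(C)=\max_{A\in\St_{k,m},\ B\in\St_{n,r}}\ \min_{\Pi}\ \tr(UACB\Pi),
\]
where $\Pi$ runs through the diagonal matrices of all probability distributions on the $r$ messages. We write $C\succcurlyeq^r_{mS}\bar C$ if $W_U(C)\ge W_U(\bar C)$ for all $k$ and all $U\in\R^{r\times k}$. We write $C\succcurlyeq_{mS}\bar C$ if this holds for every $r$.
\end{definition}

\begin{remark}[Interpretation of maximin Shannon-usefulness]
The decision maker fixes a coding rule $B$ and a reaction $A$. The channel is used once, and sender and receiver randomize independently. The pair $(A,B)$ is judged by its expected utility for the least favorable message. Without coding, maximin preferences still lead to Blackwell's order \citep[see][]{celen:2012}. With coding, they detect what \eqref{eq:bayes} misses. For instance, the $2\times2$ identity matrix $U$ gives $W_U(Z)=2/3$ and $W_U(\bar Z)=3/4$ in Example~\ref{ex:z}. \qed
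\end{remark}

If $\bar C=MCN$, then the strategy $(A,B)$ for $\bar C$ is reproduced by the strategy $(AM,NB)$ for $C$. So $W_U$ respects the Shannon-order, and in particular it is invariant under padding.

We shall prove the converse in a quantitative form, in the spirit of the deficiency of \citet{lecam:1964}. A deficiency for Shannon's comparison of channels was introduced by \citet{raginsky:2011}. For $C,\bar C\in\St_{m,n}$ define the simulation error
\[
\delta(C,\bar C)=\min_{M\in\St_{m,m},\ N\in\St_{n,n}}\ \max_{1\le j\le n}\ \tfrac12\left\|(MCN-\bar C)e_j\right\|_1
\]
and the largest loss with $r$ messages
\[
\delta_r(C,\bar C)=\sup_U\left(W_U(\bar C)-W_U(C)\right).
\]
The supremum is taken over all $k$ and all $U\in\R^{r\times k}$ whose rows $u$ satisfy $\max u-\min u\le1$. Since $U=0$ is admitted and $W_U$ is positively homogeneous in $U$, we have
\begin{equation}
\label{eq:zero}
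\delta(C,\bar C)=0\ \Leftrightarrow\ C\trianglerighteq_S\bar C,
\qquad
\delta_r(C,\bar C)=0\ \Leftrightarrow\ C\succcurlyeq_{mS}^r\bar C.
\end{equation}

For a stochastic matrix $D$, let $K(D)$ be the convex hull of its columns and $\sigma_D(u)=\max_j\ip{u}{De_j}$ the support function of $K(D)$. For fixed $M$, the equation $\bar C=MCN$ is solvable exactly when $K(\bar C)\subseteq K(MC)$. This is the criterion for input-degradedness of \citet[Proposition 1]{nasser:2017a}, and it suggests to study
\[
G(M,u)=\sigma_{\bar C}(u)-\sigma_{MC}(u),\qquad M\in\St_{m,m},\ u\in\R^m.
\]
The function $G$ is continuous. It is positively homogeneous in $u$ and does not change if a multiple of $\one$ is added to $u$.

\begin{lemma}
\label{lem:dual}
For $C,\bar C\in\St_{m,n}$ and $r\ge1$ we have
\begin{align}
\delta(C,\bar C)&=\min_M\ \max_{u\in[0,1]^m}G(M,u),\label{eq:d}\\
\delta_r(C,\bar C)&=\max_{u_1,\dots,u_r\in[0,1]^m}\ \min_M\ \max_{1\le i\le r}G(M,u_i).\label{eq:dr}
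\end{align}
The supremum defining $\delta_r$ is attained with $k=m$ actions.
\end{lemma}

\begin{proof}
For probability vectors $y,z$ we have $\frac12\|y-z\|_1=\max_{u\in[0,1]^m}\ip{u}{y-z}$. The minimax theorem for bilinear functions on compact convex sets gives
\[
\min_{z\in K(MC)}\tfrac12\|\bar Ce_j-z\|_1=\max_{u\in[0,1]^m}\left(\ip{u}{\bar Ce_j}-\sigma_{MC}(u)\right).
\]
The columns of $N$ can be chosen separately. Maximizing over $j$ and minimizing over $M$, we obtain \eqref{eq:d}.

Let $R$ be the right side of \eqref{eq:dr}. The columns of $B$ can also be chosen separately. Hence, for $U$ with rows $v_1,\dots,v_r$,
\begin{equation}
\label{eq:w}
W_U(C)=\max_A\ \min_i\ \sigma_{AC}(v_i).
\end{equation}
Let $u_1,\dots,u_r$ attain $R$, and let $U\in\R^{r\times m}$ have the rows $u_i-\sigma_{\bar C}(u_i)\one$. Taking for $A$ the identity shows that $W_U(\bar C)\ge0$, while \eqref{eq:w} gives $W_U(C)=-R$. Thus $\delta_r\ge W_U(\bar C)-W_U(C)\ge R$.

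Conversely, let $U$ be admitted in the definition of $\delta_r$, with rows $v_i$. Let $\bar A$ be optimal for $\bar C$ in \eqref{eq:w}, and put $u_i=\bar A^Tv_i$. The entries of $u_i$ are averages of those of $v_i$. So $u_i$ lies in $[0,1]^m$ after adding a multiple of $\one$, and there is $M$ with $G(M,u_i)\le R$ for all $i$. It follows that
\[
\sigma_{\bar AMC}(v_i)=\sigma_{MC}(u_i)\ge\sigma_{\bar C}(u_i)-R=\sigma_{\bar A\bar C}(v_i)-R\ge W_U(\bar C)-R
\]
for all $i$. Hence $W_U(C)\ge W_U(\bar C)-R$.
\end{proof}

We are ready for the main result.

\begin{theorem}
\label{th:main}
For all channels $C,\bar C\in\St_{m,n}$,
\[
C\trianglerighteq_S\bar C\quad\Leftrightarrow\quad C\succcurlyeq_{mS}\bar C.
\]
More precisely, let $d=\min\{\rank C-1,\,m-2\}$. For every integer $L\ge1$ and every $r\ge3^mL^d$,
\begin{equation}
\label{eq:main}
\delta(C,\bar C)-\frac1L\ \le\ \delta_r(C,\bar C)\ \le\ \delta(C,\bar C).
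\end{equation}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:dual} gives $0\le\delta_r\le\delta$ for every $r$. In view of \eqref{eq:zero}, it remains to prove the left inequality in \eqref{eq:main}. Call an entry fractional if it is neither $0$ nor $1$.

\step{step 1} For each $M$, the function $G(M,\cdot)$ has a maximizer on $[0,1]^m$ with at most $d$ fractional entries.

If the maximum is $0$, take $u=0$. Assume that it is positive. Let $u^*$ be a maximizer and choose $j$ with $\sigma_{\bar C}(u^*)=\ip{u^*}{\bar Ce_j}$. Let $E$ be the span of the differences of the columns of $C$. It is orthogonal to $\one$, while the columns are not, so $\dim E=\rank C-1$. Consider the polytope
\[
P=\{u\in[0,1]^m\mid u-u^*\perp ME\}.
\]
For $u\in P$, the vector $u-u^*$ has the same scalar product with all columns of $MC$. Thus $u\mapsto\ip{u}{\bar Ce_j}-\sigma_{MC}(u)$ is affine on $P$ and attains its maximum at a vertex $u$ of $P$. This function is bounded above by $G(M,\cdot)$ and agrees with it at $u^*$. Therefore $u$ maximizes $G(M,\cdot)$ as well.

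If $u$ had more than $\dim ME$ fractional entries, then some nonzero vector supported on them would be orthogonal to $ME$, and $u$ would not be a vertex. So $u$ has at most $\rank C-1$ fractional entries. Moreover, $u$ is not constant since $G(M,u)>0$. If $\max u-\min u<1$, then shifting and rescaling $u$ within $[0,1]^m$ would increase $G(M,u)$. So $u$ has an entry $0$ and an entry $1$, and at most $m-2$ fractional entries.

\step{step 2} One finite set of messages serves all $M$.

Let $\mathcal N$ be the set of vectors in $\{0,\frac1L,\dots,1\}^m$ with at most $d$ fractional entries. Each entry is $0$, $1$ or fractional, whence $|\mathcal N|\le3^mL^d\le r$. Given $M$, round the entries of the maximizer $u$ from Step~1 down to multiples of $1/L$. We obtain $u'\in\mathcal N$ with $u-\frac1L\one\le u'\le u$. Then $\sigma_{MC}(u')\le\sigma_{MC}(u)$ and $\sigma_{\bar C}(u')\ge\sigma_{\bar C}(u)-1/L$. By \eqref{eq:d},
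\[
G(M,u')\ge G(M,u)-\frac1L\ge\delta(C,\bar C)-\frac1L.
\]
Now let $u_1,\dots,u_r$ in \eqref{eq:dr} run through $\mathcal N$, with repetitions if necessary.
\end{proof}

The exponent $d$ cannot be lowered. To show this, we use an elementary estimate. Let $w$ be uniformly distributed on the unit sphere of a Euclidean space of dimension $d+1\ge2$, and let $\varphi\in[0,\pi/2]$ be its angle with a fixed line. Then
\begin{equation}
\label{eq:cap}
\Pr(\sin\varphi<s)\le s^d\qquad\mbox{for }0\le s\le1.
\end{equation}
Indeed, $\sin\varphi$ has a density proportional to $y^{d-1}(1-y^2)^{-1/2}$, and
\[
\int_0^s\frac{y^{d-1}\,dy}{\sqrt{1-y^2}}=s^d\int_0^1\frac{y^{d-1}\,dy}{\sqrt{1-s^2y^2}}\le s^d\int_0^1\frac{y^{d-1}\,dy}{\sqrt{1-y^2}}.
\]
From now on $|\cdot|$ denotes the Euclidean norm.

\begin{theorem}[Sharp rate]
\label{th:rate}
Let $C\in\St_{m,n}$ satisfy $2\le\rank C<\min\{m,n\}$, and put $d=\rank C-1$. There is $c>0$, depending only on $C$, such that for all $r\ge1$
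\[
c\,r^{-1/d}\ \le\ \sup_{\bar C\in\St_{m,n}}\left(\delta(C,\bar C)-\delta_r(C,\bar C)\right)\ \le\ 2\cdot3^{m/d}\,r^{-1/d}.
\]
The lower bound remains valid if the supremum is restricted to channels with $C\succcurlyeq^r_{mS}\bar C$.
\end{theorem}

\begin{proof}
For $r\ge3^m$ the upper bound follows from \eqref{eq:main} with $L=\lfloor(r/3^m)^{1/d}\rfloor$. For $r<3^m$ it follows from $\delta\le1$.

For the lower bound, put $o=\frac1m\one$. Since $d+2\le m$, we can fix a subspace $H\subseteq\one^\perp$ of $\R^m$ of dimension $d+1$.

\step{step 1} A family of garblings.

The span $E$ of the differences of the columns of $C$ has dimension $d$. Choose $z_0$ in the relative interior of $K(C)$ and $\eta_0\in(0,1]$ such that $z_0+e\in K(C)$ for all $e\in E$ with $|e|\le\eta_0$. For a unit vector $w\in H$, let $Q_w$ be the orthogonal projection onto $E$, followed by a linear isometry from $E$ onto $H\cap w^\perp$. Define $M_w$ by
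\[
M_we_i=o+\frac1{2m}Q_w(e_i-z_0),\qquad i=1,\dots,m.
\]
As $|e_i-z_0|\le\sqrt2$ and $H\perp\one$, this matrix is stochastic. It maps $z_0+e$ to $o+\frac1{2m}Q_we$. Hence $K(M_wC)$ contains $o+y$ for all $y\in H\cap w^\perp$ with $|y|\le\eta:=\eta_0/(2m)$.

\step{step 2} A channel $\bar C$ with $\delta_r(C,\bar C)=0$.

Put $\varepsilon=\eta(2r)^{-1/d}$. Let the unit vectors $v_1,\dots,v_{d+2}$ be the vertices of a regular simplex in $H$ centered at $0$. Since $d+2\le n$ and $\varepsilon\le1/m$, there is $\bar C\in\St_{m,n}$ whose columns are the vectors $o+\varepsilon v_j$, repeated if necessary.

Let $u\in\R^m$ have the orthogonal projection $u_H$ onto $H$. If $u_H=0$, then $G(M_w,u)\le0$ for all $w$. Otherwise, let $\varphi$ be the angle between $w$ and the line spanned by $u_H$. Then
\[
\sigma_{\bar C}(u)\le\ip{u}{o}+\varepsilon|u_H|,\qquad
\sigma_{M_wC}(u)\ge\ip{u}{o}+\eta|u_H|\sin\varphi.
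\]
By \eqref{eq:cap}, a uniformly distributed $w$ satisfies $G(M_w,u)>0$ with probability at most $(\varepsilon/\eta)^d=1/(2r)$. So for any $u_1,\dots,u_r$ there is $w$ with $G(M_w,u_i)\le0$ for all $i$. By \eqref{eq:dr}, we have $\delta_r(C,\bar C)=0$.

\step{step 3} $\delta(C,\bar C)\ge\varepsilon/(2d+2)$.

Let $M\in\St_{m,m}$. Since $\dim ME\le d<\dim H$, some unit vector $u\in H$ is orthogonal to $ME$. Then $\sigma_{MC}(u)+\sigma_{MC}(-u)=0$. The regular simplex has inradius $1/(d+1)$, so $\sigma_{\bar C}(u)+\sigma_{\bar C}(-u)\ge2\varepsilon/(d+1)$. After replacing $u$ by $-u$ if necessary, we have $G(M,u)\ge\varepsilon/(d+1)$. As $\frac12(\one+u)\in[0,1]^m$, the claim follows from \eqref{eq:d}.

Altogether, the lower bound holds with $c=2^{-1/d}\eta/(2d+2)$.
\end{proof}

Every channel of rank at least two satisfies the assumption of Theorem~\ref{th:rate} after padding. For $n\ge m\ge3$, we may apply it to a channel of rank $m-1$. Together with \eqref{eq:main}, this shows that the supremum of $\delta-\delta_r$ over all pairs in $\St_{m,n}$ has the exact order $r^{-1/(m-2)}$. Finally, we determine the alphabets for which a fixed number of messages suffices.

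\begin{theorem}[Bounded number of messages]
\label{th:finite}
Let $m,n\ge2$. There is $r$ for which $\succcurlyeq^r_{mS}$ coincides with $\trianglerighteq_S$ on $\St_{m,n}$ if and only if $m=2$. In this case $\delta_2=\delta$.
\end{theorem}

\begin{proof}
\step{case 1} $m=2$.

By Step~1 in the proof of Theorem~\ref{th:main}, the maximum of $G(M,\cdot)$ on $[0,1]^2$ equals $\max\{0,G(M,e_1),G(M,e_2)\}$. Taking $u_1=e_1$, $u_2=e_2$ in \eqref{eq:dr} and using $0\le\delta_2\le\delta$, we get $\delta_2=\delta$.

\step{case 2} $m\ge3$.

By padding, it suffices to treat $m=3$ and $n=2$. Given $r$, put $s=1/(6r)$. For $y\in[0,2]^2$ define the probability vector
\[
\iota(y)=\left(\tfrac s4y_1,\ \tfrac s4y_2,\ 1-\tfrac s4(y_1+y_2)\right)^T.
\]
Let $C$ have the columns $(s,1-s,0)^T$ and $(0,1,0)^T$. Let $\bar C$ have the columns $\iota(1+s,1-s)$ and $\iota(1-s,1+s)$.

We first show that $C\trianglerighteq_S\bar C$ fails. If $a,a'$ are the first two columns of $M$, then the columns of $MCN$ are $\theta_ja+(1-\theta_j)a'$ with $\theta_1,\theta_2\in[0,s]$. The column with the larger $\theta_j$ is entrywise at least $1-s$ times the other one. Neither column of $\bar C$ has this property, because $1-s<(1-s)(1+s)$.

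Next we show that $C\succcurlyeq^r_{mS}\bar C$. For a unit vector $w\in\R^2_+$ we have $\iota(\one+w)\ge(1-s)\,\iota(\one-w)$. For the first two entries this follows from $w\ge0$, and the third entry on the left is at least $1-s$. Hence
\[
a=\frac{\iota(\one+w)-(1-s)\,\iota(\one-w)}{s},\qquad a'=\iota(\one-w)
\]
are probability vectors. Let $M_w$ have the columns $a,a',a'$. Then $M_wC$ has the columns $\iota(\one\pm w)$. For $u\in\R^3$ there is $u'\in\R^2$ with $\ip{u}{\iota(\one+y)}=\ip{u}{\iota(\one)}+\ip{u'}{y}$ for all $y\in[-1,1]^2$. Thus
\[
G(M_w,u)=s\,|u'_1-u'_2|-|\ip{u'}{w}|\le\sqrt2\,s\,|u'|-|\ip{u'}{w}|.
\]
This can be positive only if $u'\ne0$ and the angle between $w$ and the line orthogonal to $u'$ has sine less than $\sqrt2\,s$. By \eqref{eq:cap} with $d=1$, such $w$ form at most the fraction $\sqrt2\,s$ of the unit circle. The admissible $w$ form a quarter of the circle, and $r\sqrt2\,s=\sqrt2/6<1/4$. So for any $u_1,\dots,u_r$ some admissible $w$ satisfies $G(M_w,u_i)\le0$ for all $i$. By \eqref{eq:dr}, we have $\delta_r(C,\bar C)=0$.
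\end{proof}

\begin{remark}[Between the two Shannon-orders]
Let $C\succcurlyeq^n_{mS}\bar C$ and $u_1,\dots,u_n\in\R^m$. By \eqref{eq:dr} and the invariances of $G$, there is $M$ with $\sigma_{MC}(u_j)\ge\ip{u_j}{\bar Ce_j}$ for all $j$. Hence some $N$ satisfies $\sum_j\ip{u_j}{MCNe_j}\ge\sum_j\ip{u_j}{\bar Ce_j}$. So $\bar C$ cannot be strictly separated from the compact convex hull of the Shannon-garblings of $C$, that is, $C\trianglerighteq_{cS}\bar C$. We obtain the chain of relations
\[
\trianglerighteq_{cS}\ \supseteq\ \succcurlyeq^n_{mS}\ \supseteq\ \succcurlyeq^{n+1}_{mS}\ \supseteq\ \cdots\ \supseteq\ \bigcap_{r}\succcurlyeq^r_{mS}\ =\ \trianglerighteq_S,
\]
which never becomes stationary if $m\ge3$. One point remains open. For $3\le n<m$, our bounds place the supremum of $\delta-\delta_r$ over all pairs in $\St_{m,n}$ between constant multiples of $r^{-1/(n-2)}$ and $r^{-1/(n-1)}$. We do not know its exact order in this range, nor for $n=2<m$. \qed
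\end{remark}

\begin{thebibliography}{99}

\bibitem[Blackwell(1953)]{blackwell:1953}
Blackwell, D. (1953). Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics}, 24:265--272.

\bibitem[\c{C}elen(2012)]{celen:2012}
\c{C}elen, B. (2012). Informativeness of experiments for MEU. \emph{Journal of Mathematical Economics}, 48:404--406.

\bibitem[Heinosaari et~al.(2020)]{hkl:2020}
Heinosaari, T., Kerppo, O., and Lepp\"aj\"arvi, L. (2020). Communication tasks in operational theories. arXiv:2003.05264.

\bibitem[Issa et~al.(2020)]{issa:2020}
Issa, I., Wagner, A.~B., and Kamath, S. (2020). An operational approach to information leakage. \emph{IEEE Transactions on Information Theory}, 66:1625--1657.

\bibitem[Kuroiwa et~al.(2024)]{kuroiwa:2024}
Kuroiwa, K., Takagi, R., Adesso, G., and Yamasaki, H. (2024). Every quantum helps: Operational advantage of quantum resources beyond convexity. \emph{Physical Review Letters}, 132:150201. arXiv:2310.09154.

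\bibitem[L\"ammel and Shikhman(2019)]{ls:2019}
L\"ammel, S. and Shikhman, V. (2019). Shannon's comparison of channels characterized by optimal decision making. arXiv:1906.07041.

\bibitem[Le~Cam(1964)]{lecam:1964}
Le~Cam, L. (1964). Sufficiency and approximate sufficiency. \emph{Annals of Mathematical Statistics}, 35:1419--1455.

\bibitem[Makur and Singh(2024)]{makur:2024}
Makur, A. and Singh, J. (2024). Doeblin coefficients and related measures. \emph{IEEE Transactions on Information Theory}, 70(7).

\bibitem[Nasser(2017a)]{nasser:2017a}
Nasser, R. (2017a). On the input-degradedness and input-equivalence between channels. arXiv:1702.00727.

\bibitem[Nasser(2017b)]{nasser:2017b}
Nasser, R. (2017b). A characterization of the Shannon ordering of communication channels. arXiv:1705.01394.

\bibitem[Raginsky(2011)]{raginsky:2011}
Raginsky, M. (2011). Shannon meets Blackwell and Le Cam: Channels, codes, and statistical experiments. In \emph{Proceedings of the IEEE International Symposium on Information Theory}, pages 1220--1224.

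\bibitem[Renes(2016)]{renes:2016}
Renes, J.~M. (2016). Relative submajorization and its use in quantum resource theories. \emph{Journal of Mathematical Physics}, 57:122202.

\bibitem[Shannon(1958)]{shannon:1958}
Shannon, C.~E. (1958). A note on a partial ordering for communication channels. \emph{Information and Control}, 1:390--397.

\bibitem[Wald(1950)]{wald:1950}
Wald, A. (1950). \emph{Statistical Decision Functions}. Wiley, New York.

\end{thebibliography}

\end{document}
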